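\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assmp}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\BMO}{\mathrm{BMO}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Feedback equilibria for competitive mean-variance portfolio selection:\\ a critical window of width $n^{-2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
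\maketitle

\begin{abstract}
We study $n$ pre-committed mean-variance investors who compete through relative wealth. Each trades her own stock, in a market with one Brownian motion and bounded random coefficients. The agents commit to affine feedback rules, so a deviation provokes a response, and equilibria are governed by $n$ coupled matrix stochastic Riccati equations. Let $\bar\theta<1$ be the average competition weight. We prove that a feedback Nash equilibrium exists in every such market, Markovian or not, if $1-\bar\theta\ge Cn^{-2/3}$. Here $C$ depends only on the horizon and the bound on the coefficients. If the coefficients are also Lipschitz functionals of the Brownian path, this equilibrium has a bounded gain and is the only one that does. The exponent is sharp. For all large $n$ divisible by five, and every common weight with $0<1-\theta\le cn^{-2/3}$, we construct a Lipschitz market, with the same horizon and bound, in which the Riccati equations explode and no equilibrium with bounded gain exists. This cannot happen with deterministic coefficients.
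\end{abstract}

\section{Introduction}

The mean-variance (MV) criterion of Markowitz \cite{M} was brought into continuous time by Zhou and Li \cite{ZL}, and into markets with random coefficients by Lim and Zhou \cite{LZ}. A pre-committed MV investor fixes a target at time zero and steers towards it by a feedback rule. The rule comes from a stochastic Riccati equation. For one decision maker such equations are well understood, through the work of Tang \cite{T} and of Sun, Xiong and Yong \cite{SXY}.

Investors who measure their wealth against that of their peers play a game. For exponential and power utilities, such games were studied by Espinosa and Touzi \cite{ET}, Frei and dos Reis \cite{FR}, Lacker and Zariphopoulou \cite{LaZ}, Fu and Zhou \cite{FZ}, and Wang, Xu and Zhang \cite{WXZ}. The closest work to ours is that of Shao, Xu and Zhang \cite{SXZ}, who introduced the pre-committed MV game considered here. They characterized its equilibria by linear backward stochastic differential equations (BSDEs). They also separated a usual case, in which the average competition weight $\bar\theta$ is below one, from a marginal case $\bar\theta=1$.

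The equilibria of \cite{SXZ} are open-loop: when one agent deviates, her rivals' portfolio processes stay fixed. Yet the strategies found there depend on current wealth. If agents really follow wealth-dependent rules, a deviation changes what the rivals do, and the deviator will take this into account. This leads to feedback, or closed-loop, equilibria. Wealth-dependent equilibria were already raised as an open question, for exponential utility, in \cite[Remark 7]{LaZ}.

Feedback equilibria of linear-quadratic games are described by coupled Riccati equations; see Sun and Yong \cite{SY}. Their global solvability is delicate even for deterministic coefficients. Fiechtner and Blanchet \cite{FB} give recent positive and negative results in a trading game. For random coefficients they form a system of quadratic BSDEs, and such systems need not have solutions \cite{FR}. The non-Markovian theory relies on small data \cite{Te}, special structure \cite{J} or weak interaction \cite{FZ,HSZ}. We know of no earlier solvability result for the Riccati system of the present game.

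This paper determines, up to constant factors, how much competition that system can bear. The answer is given by the quantity
\[
n\,(1-\bar\theta)^{3/2}.
\]
Fix any horizon and any bound on the coefficients. If this quantity is large, a feedback equilibrium exists in every market (Theorem \ref{exist}). In markets that depend on the Brownian path in a Lipschitz way, it is the unique equilibrium with bounded gain. If the quantity is small and positive, the weights are equal, and $n$ is a large multiple of five, then some Lipschitz market has no equilibrium with bounded gain (Theorem \ref{blow}). So the marginal point $\bar\theta=1$ of \cite{SXZ} widens into a window of width $n^{-2/3}$. The window is absent for open-loop equilibria and for deterministic coefficients.

The exponent has a simple explanation. We show that the rivals' responses distort each agent's pricing kernel, by an amount of order $\epsilon=1/(n(1-\bar\theta))$. Feedback rules are obtained by inverting a matrix built from the inner products of true and distorted kernels. These inner products can fail to be positive semidefinite at order $\epsilon^2$, and competition multiplies them by $1/(1-\bar\theta)$. The product is of order one when $1-\bar\theta$ is of order $n^{-2/3}$.

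The existence proof is a contraction in a small BMO ball, an idea due to Tevzadze \cite{Te}. Its main new ingredient is an estimate for a conditional regression that is uniform in both $n$ and $\bar\theta$ (Lemma \ref{reg}). For the counterexample, we steer the Riccati flow onto an affine plane on which it is exactly linear, and inside that plane to a singular matrix.

Section \ref{s2} formulates the game. Section \ref{s3} derives the Riccati system and reduces it to $n$ scalar equations. Section \ref{s4} proves the two main theorems. Section \ref{s5} compares feedback and open-loop outcomes in examples, and Section \ref{s6} collects the results in a table. Appendix \ref{app} contains a volatility bound used in both main proofs.

\section{Problem Formulation}\label{s2}

Let $W$ be the canonical one-dimensional Brownian motion on $[0,T]$, with augmented filtration $\mathbb F=\{\mathcal F_t\}$. Write $\E_t$ for $\E[\,\cdot\,|\mathcal F_t]$. Vectors carry the Euclidean norm and matrices the Frobenius norm. The coordinate vectors are $e_i$, and $\one$ is the vector of ones. For an It\^o process $Y$, \emph{the symbol $\dot Y$ denotes its volatility}, that is, the coefficient of $\mathrm{d}W$. Let $L^2_{\mathbb F}$ be the space of progressively measurable $f$ with $\E\int_0^T|f|^2\dd t<\infty$, and set
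\[
\|f\|_{\BMO}^2=\sup_{t}\Big\|\E_t\int_t^T|f|^2\dd s\Big\|_\infty .
\]
By continuity, stopping times in place of $t$ give the same norm.

The market is that of \cite{SXZ}. There are $n\ge2$ agents and a bond with interest rate $r$. Agent $i$ trades a stock with return $r\dd t+\sigma_i(\rho_i\dd t+\mathrm dW)$, where $\sigma_i$ is bounded and bounded away from zero. If she holds the amount $\pi_i$ in it, put $u_i=\sigma_i\pi_i$. With $R=\diag(\rho_i)$, the wealth vector satisfies
\begin{equation}\label{state}
\mathrm dX=(rX+Ru)\dd t+u\dd W,\qquad X(0)=x_0 .
\end{equation}
A strategy $u$ is \emph{admissible} if $u\in L^2_{\mathbb F}$. Agent $i$ has competition weight $\theta_i\in[0,1]$ and risk aversion $\gamma_i>0$. Her relative wealth and her criterion are
\[
Z_i=\ell_i^\top X,\quad \ell_i=e_i-\frac{\theta_i}{n}\one,\qquad
J_i=\E[Z_i(T)]-\frac{\gamma_i}{2}\Var[Z_i(T)].
\]
The first assumption below holds throughout. The second is used only when stated.

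\begin{assmp}\label{A1}
The processes $r,\rho_1,\dots,\rho_n$ are progressively measurable and bounded in absolute value by $\kappa$, and $\bar\theta=\frac1n\sum_i\theta_i<1$.
\end{assmp}

\begin{assmp}\label{A2}
The coefficients $r(t)$ and $\rho_i(t)$ are Lipschitz functionals of the path $W$ in the supremum norm, uniformly in $t$. The Lipschitz constant is arbitrary.
\end{assmp}

Put $b_i=\E[Z_i(T)]+1/\gamma_i$. Adding a random variable $\Delta$ to $Z_i(T)$ changes $J_i$ by
\begin{equation}\label{embed}
-\gamma_i\E[(Z_i(T)-b_i)\Delta]-\frac{\gamma_i}2\Var[\Delta].
\end{equation}
Hence $Z_i(T)$ maximizes $J_i$ over an affine set of outcomes if and only if it minimizes the mean square distance to the target $b_i$ over that set. This is the embedding of \cite{ZL}. A pre-committed agent keeps her target whatever happens later.

\begin{defn}\label{def}
A rule $u=KX+h$, with $K,h\in L^2_{\mathbb F}$, is a \emph{feedback Nash equilibrium} if there is $b\in\R^n$ with the following properties.
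\begin{enumerate}
\item[(a)] From every initial pair $(t,y)\in[0,T]\times\R^n$, the rule generates an admissible strategy.
\item[(b)] For every $(t,y)$ and $i$, this strategy minimizes $\E_t[(Z_i(T)-b_i)^2]$ among all admissible $u$ with $u_j=(KX+h)_j$ for $j\ne i$.
\item[(c)] Starting from $(0,x_0)$, we have $b_i=\E[Z_i(T)]+1/\gamma_i$ for every $i$.
\end{enumerate}
The matrix process $K$ is called the \emph{gain}.
\end{defn}

By \eqref{embed}, no agent can then raise $J_i$ while her rivals follow their rules. Condition (b) makes the rules credible off the equilibrium path. If the gain is bounded, every $u_i\in L^2_{\mathbb F}$ is a possible deviation.

We shall use the notation
\[
w_i=\Big(\frac{\theta_i}{n(1-\bar\theta)}\Big)^{1/2},\qquad \epsilon=\max_i w_i^2,\qquad G_{jk}=\delta_{jk}+w_j^2 .
\]
Then $X=GZ$ and $|w|^2=\bar\theta/(1-\bar\theta)$. The pricing kernel of agent $i$ and two related quantities are
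\[
\xi_i(t)=\exp\Big(-\int_0^t(r+\tfrac12\rho_i^2)\dd s-\int_0^t\rho_i\dd W\Big),\qquad
\phi_i(t)=\frac{\xi_i(T)}{\xi_i(t)},\qquad m_i(t)=\E_t[\phi_i(t)^2].
\]
Each $m_i$ lies between two positive constants depending only on $\kappa$ and $T$. Agent $i$ can replicate any $U\in L^2$ by a unique admissible strategy, and her wealth is then $\E_t[\phi_i(t)U]$. Finally, define
\begin{equation}\label{H}
H_{jk}(t)=(\delta_{jk}+w_jw_k)\,\E_t[\phi_j(t)\phi_k(t)].
\end{equation}
This is $\diag(m_i)$ plus a Gram matrix, so $H\ge\diag(m_i)\ge e^{-2\kappa T}I$.

\begin{remark}\label{open}
Open-loop equilibria serve as our point of comparison. They follow from the martingale method, in the spirit of \cite{BG}. With the rivals' processes fixed, agent $i$ can add to $Z_i(T)$ any $\Delta\in L^2$ orthogonal to $\xi_i(T)$. By \eqref{embed}, the equilibrium condition is
\[
Z_i(T)-\E[Z_i(T)]=\frac1{\gamma_i}\Big(1-\frac{\xi_i(T)}{\E[\xi_i(T)]}\Big).
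\]
It fixes $X(T)=GZ(T)$ up to a constant vector, which the $n$ budget constraints determine. This works for every $\bar\theta<1$.
\end{remark}

\section{Best Responses and the Coupled Riccati Equations}\label{s3}

The Riccati system has as unknowns a gain $K$ and symmetric matrix processes $P^1,\dots,P^n$:
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\mathrm dP^i=-\big[2rP^i+(P^iR+\dot P^i)K+K^\top(RP^i+\dot P^i)+K^\top P^iK\big]\dd t+\dot P^i\dd W,\\
&e_i^\top(RP^i+\dot P^i+P^iK)=0,\qquad P^i(T)=\ell_i\ell_i^\top,\qquad i=1,\dots,n.
\end{aligned}\right.
\end{equation}
Let $N$ be the matrix whose $i$th row is $e_i^\top P^i$. The algebraic conditions read $RN+\dot N+NK=0$. We call a solution \emph{regular} on an interval if $K$, $P^i$, $\dot P^i$ and $N^{-1}$ are bounded there. For $b\in\R^n$, let $(X^b,u^b)$ be the wealth and strategy that replicate $Gb$. Thus $X^b_j(t)=(Gb)_j\E_t[\phi_j(t)]$, which is bounded.

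\begin{lemma}\label{uniq}
Let $(K,h)$ be a feedback Nash equilibrium with bounded gain and target $b$. Then $K$ is part of a solution of \eqref{ric} on $[0,T]$ with bounded $P^i$. If \eqref{ric} has a regular solution on $[t,T]$, the two solutions agree there. If this holds with $t=0$, then also $h=u^b-KX^b$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the fundamental matrix of \eqref{state} under $u=KX$. Define $P^i$ by
\[
\Phi(t)^\top P^i(t)\Phi(t)=\E_t[\Phi(T)^\top\ell_i\ell_i^\top\Phi(T)].
\]
As $K$ is bounded, $P^i$ is bounded, $\dot P^i\in L^2_{\mathbb F}$, and the first line of \eqref{ric} holds. Start the rule from $(0,y)$, and let $p^i$ solve
\[
\mathrm dp^i=-[(rI+K^\top R)p^i+K^\top\dot p^i]\dd t+\dot p^i\dd W,\qquad p^i(T)=\ell_i(Z_i(T)-b_i).
\]
If $f\in L^2_{\mathbb F}$ is added to $h_i$, the first variation of $\E[(Z_i(T)-b_i)^2]$ is $2\E\int_0^T(\rho_ip^i_i+\dot p^i_i)f\dd t$. So $\rho_ip^i_i+\dot p^i_i=0$. The processes $p^i$ for the initial states $y$ and $0$ differ by $P^i\Phi y$. Since $\Phi$ is invertible, the algebraic conditions follow.

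Let $(\bar K,\bar P^i)$ be regular on $[t,T]$, and let $\Delta$ denote differences between the two solutions. Then
\[
\bar N\Delta K=-R\,\Delta N-\Delta\dot N-(\Delta N)K .
\]
So $|\Delta K|$, and hence the drift of each $\Delta P^i$, is at most a constant times $\sum_j(|\Delta P^j|+|\Delta\dot P^j|)$. The terminal values vanish, and the standard BSDE estimate gives $\Delta P^i=0$ and $\Delta K=0$.

Now let $t=0$. Put $\tilde h=h-u^b+KX^b$ and $g^i=p^i-P^i(X-X^b)$. Then $g^i(T)=0$ and
\[
\mathrm dg^i=-\big[(rI+K^\top R)g^i+K^\top\dot g^i+(P^iR+\dot P^i+K^\top P^i)\tilde h\big]\dd t+\dot g^i\dd W .
\]
The first-order conditions become $(N\tilde h)_i=-\rho_ig^i_i-\dot g^i_i$. The same estimate gives $g^i=0$ and $\tilde h=0$.
\end{proof}

We look for an equilibrium in which agent $i$ acts as if her pricing kernel were $\xi_ia_i$. The positive martingale $\xi_i^2m_i$ has logarithmic volatility $\beta_i=\dot m_i/m_i-2\rho_i$. Given scalar processes $\alpha_i$ of finite BMO norm, let
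\[
\mathrm da_i=a_i\alpha_i(\mathrm dW-\beta_i\dd t),\quad a_i(0)=1,\qquad \psi_i(t)=\phi_i(t)\frac{a_i(T)}{a_i(t)} .
\]
We consider only those $\alpha_i$ for which $\E_t[\sup_{s\ge t}(a_i(s)/a_i(t))^4]$ is uniformly bounded. Then $\xi_i^2m_ia_i$ is a martingale, that is,
\begin{equation}\label{norm}
\E_t[\phi_i(t)\psi_i(t)]=m_i(t).
\end{equation}
Define
\[
\Gamma_{jk}(t)=G_{jk}\E_t[\phi_j(t)\psi_k(t)],\qquad v_i(t)=\frac{\E_t[\psi_i(t)^2]}{m_i(t)},\qquad \tau_i=m_i(\Gamma^{-1})_{ii},
\]
the last when $\Gamma$ is invertible. Both $\Gamma$ and $v_i$ are bounded, and $v_i\ge1$ by \eqref{norm}. The matrix
\begin{equation}\label{Hhat}
\hat H_{jk}(t)=(\delta_{jk}+w_jw_k)\,\E_t[\phi_j(t)\psi_k(t)]
\end{equation}
has the same principal minors as $\Gamma$. Indeed, the two are conjugate by $\diag(w_i)$ when all $w_i>0$, and the minors are continuous in $w$. Hence $\det\Gamma=\det\hat H$ and $\tau_i=m_i(\hat H^{-1})_{ii}$.

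\begin{thm}\label{verif}
Suppose that $\Gamma^{-1}$ is bounded and that
\begin{equation}\label{key}
a_iv_i\tau_i\ \text{ has zero volatility},\qquad i=1,\dots,n.
\end{equation}
Then \eqref{ric} is solved by
\begin{equation}\label{sol}
K=\big(\dot\Gamma+\Gamma\diag(\alpha_i-\rho_i)\big)\Gamma^{-1},\qquad P^i=m_iv_i\,\Gamma^{-\top}e_ie_i^\top\Gamma^{-1},
\end{equation}
and $N=\diag(v_i\tau_i)\Gamma^{-1}$. There is exactly one $b$ for which the rule $u=u^b+K(X-X^b)$ is a feedback Nash equilibrium with target $b$. In this equilibrium
\begin{equation}\label{outcome}
Z_i(T)-\E[Z_i(T)]=\frac1{\gamma_i}\Big(1-\frac{\psi_i(0)}{\E[\psi_i(0)]}\Big).
\end{equation}
If \eqref{sol} is regular, there is no other equilibrium with bounded gain.
\end{thm}

\begin{proof}
Put $\Phi=\Gamma\diag(\xi_ka_k)$. Its $k$th column is the wealth vector that replicates $Ge_k\psi_k(0)$, and $\dot\Phi=K\Phi$. So $\Phi$ is a fundamental matrix of \eqref{state} under $u=KX$. We have
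\[
\Phi^\top P^i\Phi=\E_t[\psi_i(0)^2]\,e_ie_i^\top,\qquad \xi_i^{-1}e_i^\top P^i\Phi=a_iv_i\tau_i\,e_i^\top .
\]
The first process has no drift, which gives the first line of \eqref{ric}. The second has volatility $\xi_i^{-1}e_i^\top(RP^i+\dot P^i+P^iK)\Phi$, so \eqref{key} gives the algebraic conditions. The terminal conditions hold because $\Gamma(T)=G$. The bounded process $\Gamma$ has drift at most a constant times $\chi^2+\chi|\dot\Gamma|$, where $\chi=1+|\alpha|+|\beta|$. It\^o's formula for $|\Gamma|^2$ therefore shows that $\dot\Gamma$, and hence $K$, has finite BMO norm.

Let $\tilde X=X-X^b$, so that $Z_i(T)-b_i=\ell_i^\top\tilde X(T)$. Under the rule started at time $t$, we have $\tilde X=\Phi\,\Phi(t)^{-1}\tilde X(t)$. This wealth replicates the square-integrable vector $G\diag(\psi_k(t))\Gamma(t)^{-1}\tilde X(t)$, which proves (a).

Take an admissible strategy $u=u^b+K\tilde X+e_if$. By \eqref{ric}, the drift of $\tilde X^\top P^i\tilde X$ is $P^i_{ii}f^2\ge0$. Since $P^i$ is bounded and $\E\sup|\tilde X|^2<\infty$, localization gives
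\[
\E_t[(Z_i(T)-b_i)^2]\ge \tilde X(t)^\top P^i(t)\tilde X(t),
\]
with equality for $f=0$. This proves (b).

From $(0,x_0)$ we get $Z_i(T)-b_i=c_i\psi_i(0)$, where $\Gamma(0)c=x_0-X^b(0)$. Condition (c) says that $c_i=-1/(\gamma_i\E[\psi_i(0)])$. The linear map $b\mapsto X^b(0)$ is invertible, so exactly one $b$ works, and \eqref{outcome} follows. The last claim follows from Lemma \ref{uniq}.
\end{proof}

\begin{lemma}\label{known}
Suppose that the coefficients on $[t_*,T]$ are $\mathcal F_{t_*}$-measurable. Then \eqref{sol} with $\alpha=0$ is a regular solution on $[t_*,T]$. On this interval,
\[
\Gamma_{jk}(t)=G_{jk}\exp\int_t^T(\rho_j\rho_k-2r)\dd s,\qquad N^{-1}=\Gamma\diag(1/\tau_i),\qquad P^i=\frac{N^\top e_ie_i^\top N}{N_{ii}} .
\]
\end{lemma}

\begin{proof}
Here $a_i=v_i=1$ and $\hat H=H$. So $\Gamma^{-1}$ is bounded and $\tau_i\ge m_i/H_{ii}=1/(1+w_i^2)$. On $[t_*,T]$ the processes $\Gamma$ and $m_i$ have zero volatility. Hence \eqref{key} holds there, and the first paragraph of the preceding proof applies.
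\end{proof}

\section{Solving the Feedback Nash Equilibrium}\label{s4}

\subsection{The usual case}

In this subsection $C$ and $c$ are positive constants that depend only on $\kappa$, $T$ and any moment exponent in use. \emph{They do not depend on $n$ or on the weights.}

For $p\ge2$, a random variable $U$ and an It\^o process $Y$, write $|U|_{t,p}=(\E_t|U|^p)^{1/p}$ and
\[
[Y]_{t,p}=\Big|\sup_{s\ge t}|Y(s)|+\Big(\int_t^T|\dot Y|^2\dd s\Big)^{1/2}\Big|_{t,p},\qquad
\|Y\|=\|Y\|_\infty+\|\dot Y\|_{\BMO}.
\]
Neither quantity involves the drift of $Y$. By the product rule for volatilities, in all dimensions,
\begin{equation}\label{alg}
[YY']_{t,p}\le[Y]_{t,2p}[Y']_{t,2p},\qquad \|YY'\|\le\|Y\|\,\|Y'\|,\qquad \|Y\|\le2\sup_t\big\|[Y]_{t,2}\big\|_\infty .
\end{equation}
The Doob and Burkholder--Davis--Gundy (BDG) inequalities give $[\E_\cdot U]_{t,p}\le C|U|_{t,p}$. Since $m_i(s)=\E_s[\phi_i(t)^2](\xi_i(t)/\xi_i(s))^2$ for $s\ge t$, it follows that
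\begin{equation}\label{basic}
[(\xi_i/\xi_i(t))^{\pm1}]_{t,p}+[m_i^{\pm1}]_{t,p}+\|\beta_i\|_{\BMO}\le C.
\end{equation}
We also use Garsia's lemma \cite[Chapter VI]{DM}. Let $A$ be continuous, adapted and increasing, with $\E_s[A(T)-A(s)]\le\E_sU$ for all $s$. Then $|A(T)-A(t)|_{t,p}\le p|U|_{t,p}$. If $U$ is a constant less than one, then also $\E_te^{A(T)-A(t)}\le1/(1-U)$.

For $U\in L^2$, consider the regression problem
\begin{equation}\label{ridge}
\min_{x\in\R^n}\Big\{\E_t\Big[\Big(U-\sum_jw_jx_j\phi_j(t)\Big)^2\Big]+\sum_jm_j(t)x_j^2\Big\}.
\end{equation}
Its minimizer is $x^U(t)=H(t)^{-1}\big(w_j\E_t[\phi_j(t)U]\big)_{j}$.

\begin{lemma}\label{reg}
For $p\ge4$, $U\in L^{4p}$ and every $i$,
\[
[x^U]_{t,p}\le C|U|_{t,p},\qquad [x^U_i]_{t,p}\le Cw_i|U|_{t,4p}.
\]
\end{lemma}

\begin{proof}
Put $Q=(x^U)^\top Hx^U$. The minimum in \eqref{ridge} is $\E_t[U^2]-Q(t)$, so
\begin{equation}\label{Q}
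c|x^U(s)|^2\le Q(s)\le\E_s[U^2].
\end{equation}
Let $\Xi=\diag(\xi_j)$. Both $\mathcal H=\Xi H\Xi$ and $y(s)=(w_j\E_s[\xi_j(T)U])_j$ are martingales. Moreover $Q=y^\top\mathcal H^{-1}y$ and $x^U=\Xi z$, where $z=\mathcal H^{-1}y$. By It\^o's formula, the drift of $Q$ is
\[
(\dot y-\dot{\mathcal H}z)^\top\mathcal H^{-1}(\dot y-\dot{\mathcal H}z)=\dot z^\top\mathcal H\dot z
=(\dot x^U+Rx^U)^\top H(\dot x^U+Rx^U)\ge c|\dot x^U+Rx^U|^2 .
\]
Let $A$ be the integral of this drift. By \eqref{Q}, $Q$ is a true submartingale and $\E_s[A(T)-A(s)]\le\E_s[U^2]$. Garsia's lemma with exponent $p/2$, together with \eqref{Q} and Doob's inequality, gives the first claim.

Garsia's lemma with exponent $p$ and the BDG inequality give $[Q]_{t,p}\le C|U|_{t,2p}^2$. Define the bilinear form
\[
\mathcal R_s(U,V)=\E_s[UV]-(x^U)^\top Hx^V(s).
\]
Normalizing $U$ and $V$ by $\mathcal F_t$-measurable factors and polarizing, we obtain $[\mathcal R(U,V)]_{t,p}\le C|U|_{t,2p}|V|_{t,2p}$. The $i$th normal equation of \eqref{ridge} reads $m_i(s)x_i^U(s)=w_i\mathcal R_s(U,\phi_i(s))$. Thus, for $s\ge t$,
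\[
x^U_i(s)=w_i\,\frac{\xi_i(t)}{\xi_i(s)m_i(s)}\,\mathcal R_s(U,\phi_i(t)).
\]
The second claim follows from \eqref{alg} and \eqref{basic}.
\end{proof}

Define $\bx_k(t)=x^{\psi_k(t)}(t)$. Like $v_k$, this process depends on $\alpha$ only through $\alpha_k$.

\begin{lemma}\label{lip}
There is $\varrho_0>0$, depending only on $\kappa$ and $T$, with the following property. Let $\alpha_k$ and $\alpha'_k$ have BMO norms at most $\varrho\le\varrho_0$, and put $\Delta=\|\alpha_k-\alpha_k'\|_{\BMO}$. Then, for all $i$,
\begin{align*}
\|\bx_k\|&\le C, & \|e_i^\top\bx_k\|&\le Cw_i, & \|v_k-1\|&\le C\varrho^2,\\
\|\bx_k-\bx_k'\|&\le C\Delta, & \|e_i^\top(\bx_k-\bx_k')\|&\le Cw_i\Delta, & \|v_k-v_k'\|&\le C\varrho\Delta .
\end{align*}
\end{lemma}

\begin{proof}
Fix $t$ and put $\hat a=a_k/a_k(t)$ on $[t,T]$. Then
\[
\log\hat a=\int_t^\cdot\alpha_k\dd W-\int_t^\cdot(\alpha_k\beta_k+\tfrac12\alpha_k^2)\dd s .
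\]
Garsia's lemma and BDG give $[\log\hat a-\log\hat a']_{t,p}\le C\Delta$. For small $\varrho_0$, the exponential part of Garsia's lemma and the John--Nirenberg inequality \cite[Chapter 2]{K} give $\E_t[\sup_s\hat a(s)^{\pm256}]\le C$. By the mean value theorem and H\"older's inequality,
\begin{equation}\label{exp}
[\hat a^{\pm1}-(\hat a')^{\pm1}]_{t,64}\le C\Delta,\qquad [\hat a^{\pm1}-1]_{t,64}\le C\varrho .
\end{equation}

Let $g=\hat a\,\xi_k/\xi_k(t)$. On $[t,T]$ we have
\[
\bx_k=\frac{x^{g(T)}}{g},\qquad \bx_k-\bx_k'=\frac{x^{g(T)-g'(T)}}{g}+\Big(\frac1g-\frac1{g'}\Big)x^{g'(T)} .
\]
Lemma \ref{reg} with $p=4$, combined with \eqref{alg}, \eqref{basic} and \eqref{exp}, gives the four bounds on $\bx_k$.

By \eqref{norm}, for $s\ge t$,
\[
v_k(s)-1=\frac1{\hat a(s)^2}\left(\frac{\E_s[\phi_k(t)^2(\hat a(T)-1)^2]}{\E_s[\phi_k(t)^2]}-(\hat a(s)-1)^2\right).
\]
Each term contains two factors $\hat a-1$. The bounds on $v_k$ follow from \eqref{alg}, \eqref{basic} and \eqref{exp}, by changing one factor at a time.
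\end{proof}

\begin{thm}\label{exist}
There is $c_1>0$, depending only on $\kappa$ and $T$, such that the following holds whenever
\begin{equation}\label{cond}
\max_i\theta_i\le c_1\,n\,(1-\bar\theta)^{3/2}.
\end{equation}
\begin{enumerate}
\item System \eqref{ric} has a solution with bounded $P^i$ and $\|K\|_{\BMO}<\infty$. For all $x_0$ and $\gamma_i$, this $K$ is the gain of a feedback Nash equilibrium. The equilibrium satisfies \eqref{outcome}, with $\|\alpha_i\|_{\BMO}\le Cw_i^2$.
\item Under Assumption \ref{A2}, the gain is bounded, and there is no other feedback Nash equilibrium with bounded gain.
\end{enumerate}
\end{thm}

\begin{proof}
Condition \eqref{cond} gives $\epsilon(1+|w|)\le2c_1$. We solve \eqref{key} in the form
\[
\alpha_i=\mathcal T_i(\alpha):=-\dot v_i/v_i-\dot\tau_i/\tau_i
\]
on the ball $\max_i\|\alpha_i\|_{\BMO}\le\varrho$, where $\varrho=C_*\epsilon$. The constant $C_*$ is fixed in Step 2, and $c_1$ is then taken small. So $\varrho$ and $\varrho|w|$ are as small as we wish. For two points of the ball, put $\Delta=\max_i\|\alpha_i-\alpha_i'\|_{\BMO}$.

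\emph{Step 1. Estimates for $\tau_i$.} By \eqref{norm} and \eqref{Hhat},
\begin{equation}\label{col}
\hat He_k=m_ke_k+w_kH\bx_k .
\end{equation}
Let $\bx_k^0$ correspond to $\alpha_k=0$, and subtract the identity for $\alpha=0$. This gives $\hat H=H(I+F)$, where $F$ has columns $w_k(\bx_k-\bx^0_k)$. Summing squares over the columns, Lemma \ref{lip} yields
\begin{align*}
\|F\|&\le C|w|\varrho, & \|e_i^\top F\|&\le Cw_i|w|\varrho,\\
\|F-F'\|&\le C|w|\Delta, & \|e_i^\top(F-F')\|&\le Cw_i|w|\Delta .
\end{align*}
We may assume $\|F\|\le1/2$ and $|w|\varrho\le1$. Then $\det\hat H$ is bounded away from zero, so $\Gamma^{-1}$ is bounded.

Let $\by_i=(I+F)^{-1}\bx_i$. From $\by_i=\bx_i-F\by_i$ and \eqref{alg}, we get $\|\by_i\|\le C$ and $\|\by_i-\by_i'\|\le C(1+|w|)\Delta$. Applying $\hat H^{-1}$ to \eqref{col} gives $m_i\hat H^{-1}e_i=e_i-w_i\by_i$. Hence
\[
\tau_i=1-w_i\big(e_i^\top\bx_i-e_i^\top F\by_i\big),
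\]
and therefore
\begin{equation}\label{tau}
\|\tau_i-1\|\le Cw_i^2,\qquad \|\tau_i-\tau_i'\|\le Cw_i^2(1+|w|)\Delta .
\end{equation}
These constants do not depend on $C_*$.

\emph{Step 2. The fixed point.} For small $c_1$ we have $\tau_i\ge1/2$. Recall also that $v_i\ge1$. By Lemma \ref{lip} and \eqref{tau},
\[
\|\mathcal T_i(\alpha)\|_{\BMO}\le C_0\big(w_i^2+\|\alpha_i\|_{\BMO}^2\big),\qquad
\|\mathcal T_i(\alpha)-\mathcal T_i(\alpha')\|_{\BMO}\le C_0\big(\epsilon(1+|w|)+\varrho\big)\Delta,
\]
where $C_0$ depends only on $\kappa$ and $T$. Take $C_*=2C_0$. For small $c_1$, the map $\mathcal T$ sends the ball into itself and has Lipschitz constant at most $1/2$. Its fixed point satisfies $\|\alpha_i\|_{\BMO}\le2C_0w_i^2$. Theorem \ref{verif} proves the first claim.

\emph{Step 3. Dependence on the market.} From here on, constants may depend on $n$ and the weights. Take two markets satisfying Assumption \ref{A1} whose coefficients differ uniformly by at most $d$. First keep $\alpha$ fixed. The processes in \eqref{basic} differ by $O(d)$ in the norms shown there. The proof of \eqref{exp} then shows that the processes $\hat a^{\pm1}$ differ by $O(d)$ in $[\,\cdot\,]_{t,64}$. With $g$ as in Lemma \ref{lip} and $s\ge t$,
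\[
\Gamma_{jk}(s)=G_{jk}\frac{\xi_j(t)\,\E_s[\phi_j(t)g(T)]}{\xi_j(s)g(s)},\qquad m_k(s)v_k(s)=\frac{\E_s[g(T)^2]}{g(s)^2}.
\]
By \eqref{alg}, the processes $\Gamma$, $m_k$ and $m_kv_k$ differ by $O(d)$ in $\|\cdot\|$. The same formulas show that they are Lipschitz in $\alpha$. Since $\Gamma^{-1}$ is bounded, the two maps $\mathcal T$ differ by $O(d)$, and so do their fixed points. Thus the equilibrium processes $Y=(\Gamma,m_k,m_kv_k)_k$ of the two markets differ uniformly by $O(d)$.

\emph{Step 4. Bounded gain.} Let Assumption \ref{A2} hold. Let $\eta$ be a deterministic Lipschitz path with $\eta(0)=0$ that is constant on $[t,T]$. The shift $W\mapsto W+\eta$ preserves null sets. On $[t,T]$ it commutes with conditional expectations and stochastic integrals. Also, $\mathcal T(\alpha)$ on $[t,T]$ depends only on $\alpha$, $r$ and $\rho$ on $[t,T]$.

By induction on the Picard iterates, $Y(W+\eta)$ therefore agrees on $[t,T]$ with the equilibrium process of the market $(r,\rho)(W+\eta)$. Step 3 gives $|Y(t,W+\eta)-Y(t,W)|\le L\|\eta\|_\infty$, with $L$ independent of $t$ and $\eta$. The drift of $Y$ is at most a constant times $1+|\alpha|^2+|\beta|^2+|\dot Y|^2$, whose time integral has all moments. By Lemma \ref{shift}, $\dot Y$ is bounded. Hence $\alpha=\mathcal T(\alpha)$ is bounded and \eqref{sol} is regular. Theorem \ref{verif} gives the second claim.
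\end{proof}

\begin{remark}
Condition \eqref{cond} holds whenever $1-\bar\theta\ge(c_1n)^{-2/3}$. It also holds, for each $n$, when the weights are small. By \eqref{outcome}, \eqref{exp} and Remark \ref{open}, the centered relative wealth of agent $i$ differs from its open-loop value by at most $C\theta_i/(\gamma_in(1-\bar\theta))$ in $L^2$.
\end{remark}

\subsection{The nearly marginal case}

We now show that the exponent in \eqref{cond} cannot be improved. In our counterexample, nothing earns a return before time $3T/4$. Until then the agents only learn what the later Sharpe ratios will be. During such a period \eqref{ric} takes a simpler form. For an invertible matrix $M$ with $(M^{-1})_{ii}>0$, define
\[
S_i(M)=\frac1{(M^{-1})_{ii}},\qquad d_i(M,\Sigma)=\frac1{2S_i(M)}\,\frac{\mathrm d^2}{\mathrm ds^2}S_i(M+s\Sigma)\Big|_{s=0}.
\]

\begin{lemma}\label{idle}
Suppose that on some interval $r=\rho_1=\dots=\rho_n=0$ and
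\begin{equation}\label{Meq}
\mathrm dM=M\diag\big(d_i(M,\dot M)\big)\dd t+\dot M\dd W,
\end{equation}
where $M$, $M^{-1}$, $\dot M$ and $S_i(M)>0$ are bounded. Then $K=\dot MM^{-1}$ and $P^i=S_i(M)M^{-\top}e_ie_i^\top M^{-1}$ satisfy the differential and algebraic equations of \eqref{ric} on that interval. They are regular, and $N=M^{-1}$.
\end{lemma}

\begin{proof}
Let $A_i=\exp(-\int d_i\dd t)$ and $\Phi=M\diag(A_i)$. Then $\mathrm d\Phi=K\Phi\dd W$. Since $S_i(\Phi+s\dot\Phi)=A_iS_i(M+s\dot M)$, the drift of $S_i(\Phi)$ is $d_iS_i(\Phi)$. Hence $\Phi^\top P^i\Phi=A_iS_i(\Phi)e_ie_i^\top$ has no drift. Also $e_i^\top P^i\Phi=A_ie_i^\top$ has no volatility. We conclude as in Theorem \ref{verif}.
\end{proof}

\begin{thm}\label{blow}
For all $\kappa,T>0$ there are $c_2>0$ and $n_0$ with the following property. Let $n\ge n_0$ be divisible by five, and let $\theta_1=\dots=\theta_n=\theta$ satisfy
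\[
0<n(1-\theta)^{3/2}\le c_2 .
\]
Then there is a market with $r=0$ and $0\le\rho_i\le\kappa$, satisfying Assumption \ref{A2}, such that:
\begin{enumerate}
\item System \eqref{ric} has a solution on $(T/4,T]$ that is regular on $[t,T]$ for each $t>T/4$, and $\max_i|P^i(t)|\to\infty$ almost surely as $t\downarrow T/4$.
\item There is no feedback Nash equilibrium with bounded gain, whatever $x_0$ and $\gamma_i$ are.
\end{enumerate}
\end{thm}

\begin{proof}
The second claim follows from the first and Lemma \ref{uniq}. To prove the first, let $t_0=T/4$, $t_1=T/2$ and $t_2=3T/4$. We construct $M=N^{-1}$ backwards in time. Here $\epsilon=\theta/(n(1-\theta))$. Put
\[
\lambda=\frac{\epsilon}{1+\epsilon},\qquad \delta=\frac1{n\epsilon\lambda},\qquad
\iota=\frac\delta\lambda+\frac1{n\lambda}\le\frac2{n\epsilon^3}+\frac3{n\epsilon}+\frac1n .
\]
We have $n\epsilon^3=\theta^3/(n^2(1-\theta)^3)$ and $n\epsilon=\theta/(1-\theta)$. So $\iota$ is as small as we wish when $c_2$ is small and $n_0$ is large. All estimates below are uniform in $\lambda$.

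\emph{Step 1. Coordinates.} Split the agents into five groups of size $\nu=n/5$. We use only matrices $M$ that commute with all permutations within groups. Such a matrix acts as a scalar $D_l$ on the zero-sum vectors supported in group $l$. It acts as a $5\times5$ matrix $B$ on the vectors that are constant on groups. For $i$ in group $l$,
\begin{equation}\label{diag}
(M^{-1})_{ii}=\frac{1-1/\nu}{D_l}+\frac{(B^{-1})_{ll}}{\nu}.
\end{equation}
In $\R^5$, let $\Pi_0=\frac15\one\one^\top$, $\Pi=I-\Pi_0$, $\mathcal V=\one^\perp$ and $I_s=s\Pi_0+\Pi$. Describe $M$ by the linear coordinates
\[
Y=(D,\hat B)\in\R^{30},\qquad \hat B=I_\delta BI_\lambda .
\]
Let $\mathcal O$ be the open set where all $D_l>0$ and $\det\hat B\ne0$. Since $B^{-1}=I_\lambda\hat B^{-1}I_\delta$, formula \eqref{diag} gives $S_i=D_l+O(1/n)$ on compact subsets of $\mathcal O$, together with derivatives of any fixed order. Thus $d_i=O(1/n)$, and $d_i$ depends only on the group of $i$.

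In \eqref{Meq}, the drift of $D_l$ is $D_ld_l$, and the drift of $\hat B$ is $\hat BI_\lambda^{-1}\diag(d_l)I_\lambda$. So \eqref{Meq} becomes
\begin{equation}\label{Yeq}
\mathrm dY=f(Y,\dot Y)\dd t+\dot Y\dd W,
\end{equation}
where $f$ and its first derivatives are $O(\iota)$ on compact subsets of $\mathcal O\times\R^{30}$.

\emph{Step 2. The interval $[t_2,T]$.} Let $f_1,\dots,f_n$ be distinct mean-zero Rademacher functions on $[t_2,T]$. Take $\mathcal F_{t_2}$-measurable parameters $q>0$, $p\in\mathcal V$ and $z\in(0,1/2)^5$. For $i$ in group $l$, set $\rho_i=0$ before $t_2$ and, after $t_2$,
\begin{equation}\label{market}
\rho_i=\frac2{\sqrt T}\big(q_l+\sqrt{k_l}\,f_i\big),\qquad q_l=q+\frac{\delta p_l}{q},\qquad e^{-k_l}=1-(1-\lambda)z_l .
\end{equation}
For $j$ in group $l'$ we then have $\int\rho_i\rho_j\dd t=q_lq_{l'}+k_l\delta_{ij}$. Lemma \ref{known} gives a regular solution on $[t_2,T]$, with $M(t_2)=H(t_2)\diag(1/\tau_i(t_2))$. We claim that the coordinates $\mathcal E_n(q,p,z)$ of this matrix satisfy $\mathcal E_n=\mathcal E+O(\iota)$, where
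\begin{equation}\label{E}
\mathcal E(q,p,z)=e^{q^2}\Big(\varphi(z),\ \Pi\diag(\varphi(z))I_\lambda+\tfrac15(\one+p)(\one+I_\lambda z)^\top\Big)
\end{equation}
and $\varphi(s)=(1+\lambda s)^2/(1-(1-\lambda)s)$ is applied to each entry. All error terms in this step hold with their first derivatives, on compact parameter sets.

Put $g=\one+\delta p$. We have $\epsilon(1-\lambda)=\lambda$, $\nu\epsilon=1/(5\delta\lambda)$ and $e^{q_lq_{l'}}=e^{q^2}g_lg_{l'}+O(\delta^2)$. The blocks of $H(t_2)$ are therefore
\[
D^0_l=e^{q_l^2+k_l}(1+\lambda z_l),\qquad
B^0=\diag(D^0)+\nu\epsilon\,(e^{q_lq_{l'}})_{l,l'}=\diag(D^0)+\frac{e^{q^2}}{5\delta\lambda}gg^\top+O(\iota).
\]
By the Sherman--Morrison formula, $(B^0)^{-1}$ and its derivatives are bounded. Then \eqref{diag} gives $1/\tau_l=1+\lambda z_l+O(1/n)$. Hence $D_l=D^0_l/\tau_l=e^{q^2}\varphi(z_l)+O(\iota)$. Moreover,
\[
I_\delta=\Pi+O(\iota),\qquad I_\delta g=\delta(\one+p),\qquad I_\lambda\diag(1/\tau_l)g=\lambda\big(\one+I_\lambda z+O(\iota)\big).
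\]
Substituting in $\hat B=I_\delta B^0\diag(1/\tau_l)I_\lambda$ proves the claim.

\emph{Step 3. The interval $[t_1,t_2]$, ignoring errors.} The space $\mathcal V$ has dimension four. Identify it isometrically with the quaternions. Let $\mathbf i$ and $\mathbf j$ be left multiplication by the first two imaginary units, extended by zero on $\one$. Then $a\mathbf i+b\mathbf j$ is skew-symmetric, and on $\mathcal V$ it is $\sqrt{a^2+b^2}$ times an isometry. For $x\in\R$ put
\[
U^x=\sin x\ \mathbf i+(\cos x-e^{-T/8})\,\mathbf j .
\]
It is invertible on $\mathcal V$, uniformly in $x$.

Fix $q_*=\kappa\sqrt T/8$, and $z_*\in(0,1/4)$ with $-\log(1-2z_*)\le q_*^2/4$. Cut $[t_1,t_2]$ into $5L$ equal intervals. Let $\Delta_1,\dots,\Delta_{5L}$ be the Brownian increments over them, scaled to have variance one. For $\varsigma\in(0,z_*/2)$ define
\[
z_l=z_*+\frac{\varsigma}{L}\sum_{j\equiv l\ (\mathrm{mod}\ 5)}\sin\Delta_j,\qquad
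p^x=\frac5{\Var[z_1]}(U^x-\bar\varphi\,\Pi)z,\qquad \bar\varphi=\E[\varphi(z_1)]\ge1 .
\]
The $z_l$ are independent and identically distributed with mean $z_*$, and $\E[p^x]=0$. By \eqref{E},
\begin{equation}\label{target}
\E[\mathcal E(q_*,p^x,z)]=Y^x:=e^{q_*^2}\big(\bar\varphi\one,\ (1+\lambda z_*)\Pi_0+U^x\big).
\end{equation}

We check that $\E_t[\mathcal E(q_*,p^x,z)]$ stays in $\mathcal O$. With $s=(t_2-t)/(t_2-t_1)$, the conditional covariance matrix of $z$ is $\Var[z_1]\,(sI+O(1/L))$. The matrix $I-\frac15\E_t[p^x]\one^\top$ has determinant one, fixes $\mathcal V$, and sends $\one+\E_t[p^x]$ to $\one$. Multiply the second component of $e^{-q_*^2}\E_t[\mathcal E]$ by it on the left. The result is
\begin{multline*}
\Pi\diag(\E_t[\varphi(z)])I_\lambda+\tfrac15\one(\one+I_\lambda\E_t[z])^\top+\tfrac15\Cov_t(p^x,z)I_\lambda\\
=(1+\lambda z_*)\Pi_0+(1-s)\bar\varphi\,\Pi+sU^x+O(\varsigma+1/L).
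\end{multline*}
Since $U^x$ is skew-symmetric and invertible on $\mathcal V$, the main term has a uniformly bounded inverse. Now fix $L$ large and $\varsigma$ small. Then $\E_t[\mathcal E(q_*,p^x,z)]$ lies in a compact set $\mathcal K\subset\mathcal O$ that does not depend on $x$, $t$ or $\lambda\in[0,1]$.

\emph{Step 4. Every direction can be corrected.} Let $\mathcal J^x$ be the Jacobian of $\mathcal E$ with respect to $(q,p)\in\R\times\mathcal V$, evaluated at $(q_*,p^x,z)$. We claim that the $30\times30$ matrix $\mathcal G^x=\E[\mathcal J^x(\mathcal J^x)^\top]$ is invertible for each $\lambda\in[0,1]$.

Every linear functional of $\mathcal E$ has the form
\[
e^{q^2}\Big(\sum_lc_l\varphi(z_l)+(\one+p)^\top A(\one+I_\lambda z)\Big),
\]
and the pair $(c,A)$ determines the functional. Suppose that its derivatives in $p$ and $q$ vanish almost surely. The support of $z$ is a cube with nonempty interior, so the vectors $\one+I_\lambda z$ span $\R^5$. The derivative in $p$ therefore gives $\Pi A=0$. The derivative in $q$ then gives
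\[
\sum_lc_l\varphi(z_l)+\one^\top A(\one+I_\lambda z)=0
\]
on the cube. As $\varphi''(s)=2(1-(1-\lambda)s)^{-3}>0$, we get $c=0$, and then $\one^\top A=0$. So $A=0$, which proves the claim. By continuity and periodicity, $(\mathcal G^x)^{-1}$ is bounded uniformly in $x$ and $\lambda$.

\emph{Step 5. The interval $[t_1,t_2]$, exactly.} For $y\in\R^{30}$ with $|y|\le y_*$, put
\[
\zeta^{x,y}=(q_*,p^x)+(\mathcal J^x)^\top y .
\]
For small $y_*$, the variable $\mathcal E_n(\zeta^{x,y},z)$ is bounded and uniformly Lipschitz in $x$, $y$ and $W$. Consider a BSDE with this terminal value and a bounded deterministic driver of Lipschitz constant at most one. By the conditional stability estimate and Lemma \ref{shift}, its volatility is bounded by a constant $L_*$ that does not depend on the driver.

Multiply $f$ by a fixed smooth cutoff, compactly supported in $\mathcal O\times\R^{30}$ and equal to one near $\mathcal K\times\{|\dot Y|\le L_*\}$. The new driver and its Lipschitz constant are $O(\iota)$. Let $Y$ solve the resulting BSDE on $[t_1,t_2]$ with $Y(t_2)=\mathcal E_n(\zeta^{x,y},z)$. Then
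\[
Y(t)=\E_t[\mathcal E(q_*,p^x,z)]+O(y_*+\iota).
\]
For small $y_*$ and $\iota$ the cutoff is never active, so $Y$ solves \eqref{Yeq}.

The value $\Psi(x,y)=Y(t_1)$ is deterministic. By BSDE stability, the difference $\Psi(x,y)-\E[\mathcal E(\zeta^{x,y},z)]$ and its Lipschitz constant in $(x,y)$ are $O(\iota)$. The smooth function $y\mapsto\E[\mathcal E(\zeta^{x,y},z)]$ has value $Y^x$ and derivative $\mathcal G^x$ at $y=0$. Fix $y_*$ small, and then take $\iota$ small. The map
\[
y\mapsto y-(\mathcal G^x)^{-1}\big(\Psi(x,y)-Y^x\big)
\]
is then a contraction of the ball $|y|\le y_*$, uniformly in $x$. Its fixed point $y(x)$ is Lipschitz in $x$ and satisfies $\Psi(x,y(x))=Y^x$ exactly.

Now define the market by \eqref{market}, with
\[
x=W(t_1)-W(t_0),\qquad (q,p)=\zeta^{x,y(x)} .
\]
It satisfies Assumption \ref{A2}. We have $\sqrt{k_l}\le q_*/2$, and $|q_l-q_*|\le q_*/4$ for small $y_*$ and $\iota$. So $0\le\rho_i\le\kappa$. Since $x$ is independent of the later increments of $W$, Lemmas \ref{known} and \ref{idle} give a regular solution on $[t_1,T]$ with $Y(t_1)=Y^x$.

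\emph{Step 6. The interval $(t_0,t_1]$.} Replace $U^x$ in \eqref{target} by an arbitrary $U=a\mathbf i+b\mathbf j$. This gives an affine plane of matrices $M$. On this plane $D$ is constant and, for $U\ne0$,
\begin{equation}\label{inv}
B^{-1}=e^{-q_*^2}\Big(\frac{\delta\lambda}{1+\lambda z_*}\Pi_0-\frac{U}{a^2+b^2}\Big).
\end{equation}
The matrix $U$ has zero diagonal. By \eqref{diag}, each $S_i$ is therefore a positive constant on the punctured plane. So $d_i=0$ in all directions tangent to the plane, and \eqref{Meq} holds for any martingale that stays in the punctured plane.

Take $Y(t)=\E_t[Y(t_1)]$. With $\tilde W(t)=W(t)-W(t_0)$, this corresponds to
\[
U(t)=e^{-(t_1-t)/2}\Big(\sin\tilde W(t)\ \mathbf i+\big(\cos\tilde W(t)-e^{-(t-t_0)/2}\big)\mathbf j\Big).
\]
Its coefficients satisfy $\sqrt{a^2+b^2}\ge e^{-T/8}(1-e^{-(t-t_0)/2})$. By Lemma \ref{idle}, the solution is regular on $[t,T]$ for every $t>t_0$. As $t\downarrow t_0$, we have $U(t)\to0$ almost surely. By \eqref{inv}, $|N(t)|\to\infty$, and hence $\max_i|P^i(t)|\to\infty$.
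\end{proof}

\section{Example}\label{s5}

We finish by asking when the rivals' responses change the outcome.

\begin{thm}\label{ex}
\begin{enumerate}
\item Let $r$ and all $\rho_i$ be deterministic. For every $n$ and every $\bar\theta<1$, there is a unique feedback Nash equilibrium with bounded gain. Its gain is $K=-\Gamma R\Gamma^{-1}$, with $\Gamma$ as in Lemma \ref{known}, and it produces the open-loop terminal wealth.
\item Under \eqref{cond}, the equilibrium constructed in Theorem \ref{exist} produces the open-loop terminal wealth if and only if $m_i(H^{-1})_{ii}$ has zero volatility for every $i$.
\end{enumerate}
\end{thm}

\begin{proof}
The first claim follows from Lemma \ref{known} with $t_*=0$, Theorem \ref{verif} and Remark \ref{open}.

For the second, \eqref{outcome} and Remark \ref{open} show that the two outcomes agree exactly when every $a_i(T)$ is constant. Each $a_i$ is a martingale under a measure equivalent to the original one, so this means $\alpha=0$. The fixed point of $\mathcal T$ in the ball is unique. Hence $\alpha=0$ if and only if $\mathcal T(0)=0$, which is the stated condition.
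\end{proof}

For instance, take $n=2$, small positive weights and $r=\rho_2=0$. Let $\rho_1(t)=\zeta\,1_{\{t>T/2\}}$, where $\zeta$ is positive, bounded, nonconstant and $\mathcal F_{T/2}$-measurable. Then
\[
\frac1{m_1(H^{-1})_{11}}=1+w_1^2-\frac{w_1^2w_2^2}{(1+w_2^2)\,m_1}.
\]
On $[0,T/2]$, the process $m_1(t)=\E_t[e^{\zeta^2T/2}]$ is a nonconstant martingale. So a single piece of news about a future Sharpe ratio separates the feedback outcome from the open-loop one.

\section{Conclusion}\label{s6}

We reduced the coupled stochastic Riccati equations of the pre-committed MV game to one distortion of the pricing kernel per agent. This gave feedback equilibria in all bounded markets outside a window of width $n^{-2/3}$ below $\bar\theta=1$. An explosion inside the window shows that this width has the right order. Table \ref{tab} summarizes the results.

\begin{table}[H]
\centering
\caption{Feedback Nash equilibria for $\bar\theta<1$}\label{tab}
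\begin{tabular}{l|c|c|c}
\hline
\textbf{Coefficients} & \textbf{Deterministic} & \textbf{Lipschitz in $W$} & \textbf{Bounded adapted}\\
\textbf{Class of gains} & bounded & bounded & BMO\\
\hline
$n(1-\bar\theta)^{3/2}\ge1/c_1$ & Unique & Unique & Exists\\
\hline
$n(1-\bar\theta)^{3/2}\le c_2$ & Unique & None in some market$^*$ & Open\\
\hline
\end{tabular}

\smallskip
{\small $^*$For equal weights and $n\ge n_0$ divisible by five.}
\end{table}

We have not identified the best constants $c_1$ and $c_2$. Our uniqueness and non-existence results concern affine rules with bounded gain, and they do not exclude equilibria outside that class.

\appendix
\section{A Bound on the Volatility of an It\^o Process}\label{app}

The following lemma is an elementary form of a standard bound from Malliavin calculus.

\begin{lemma}\label{shift}
Let $Y$ be a bounded real It\^o process with drift $f$, such that $\dot Y\in L^2_{\mathbb F}$ and $\int_0^T|f|\dd t\in L^2$. Suppose that
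\[
|Y(t,W+\eta)-Y(t,W)|\le L\|\eta\|_\infty\quad\text{a.s.}
\]
for every $t$ and every deterministic Lipschitz path $\eta$ that starts at zero and is constant on $[t,T]$. Then $|\dot Y|\le L$ almost everywhere. The same holds on any subinterval of $[0,T]$.
\end{lemma}

\begin{proof}
For $s<t$ and $a>0$, take $\eta=a\,((\cdot\wedge t)-s)^+$. By the Cameron--Martin formula,
\[
\Big|\E_s\Big[Y(t)\Big(e^{a(W(t)-W(s))-a^2(t-s)/2}-1\Big)\Big]\Big|\le La(t-s).
\]
Dividing by $a$ and letting $a\downarrow0$ gives
\[
\big|\E_s[(Y(t)-Y(s))(W(t)-W(s))]\big|\le L(t-s).
\]
Apply this on each interval of a partition of $[s,t]$, add, and let the mesh tend to zero. The contribution of the drift vanishes by dominated convergence. We obtain $|\E_s\int_s^t\dot Y\dd t'|\le L(t-s)$. Hence
\[
\Big|\E\int_0^T\dot Yg\dd t\Big|\le L\,\E\int_0^T|g|\dd t
\]
for every bounded adapted step process $g$. By density this holds for all $g\in L^2_{\mathbb F}$, and the claim follows.
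\end{proof}

\end{document}
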